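# Scan Order in Gibbs Sampling: A Short Proof of the Relative Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler updates one variable at a time, either in random order (random scan) or in a fixed cyclic order (systematic scan). He, De Sa, Mitliagkas, and Ré used conductance to bound the mixing times of random scan and lazy systematic scan in terms of each other. We give a short, self-contained proof of their theorem. It needs only orthogonality, the Cauchy–Schwarz inequality, and the definition of a median. The same proof replaces the squared mixing times in their bounds by first powers and removes the dependence on the minimum holding probability.

## 1 Introduction

Gibbs sampling produces approximate samples from a distribution on $n$ variables by repeatedly redrawing one variable conditionally on the rest. The rule for choosing that variable is the *scan order*. Random scan makes a fresh uniform choice at every step, while systematic scan cycles through a fixed permutation. Random scan is easier to analyze and systematic scan is often cheaper to run, so one would like to transfer guarantees between them.

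The two mixing times can differ by polynomial factors in either direction [8, 15]. The main theorem of He et al. [8] limits the difference. Once systematic scan is made lazy, each mixing time is at most the square of the other, up to explicit factors. Their proof compares the conductances of three Markov chains by a case analysis, and then invokes a conductance bound for non-reversible chains.

How much of this machinery does the theorem need? We show that it follows from two elementary estimates.

- In Section 4.1, we bound both mixing times from below by a single argument. In $t$ updates, a function of the state can only move a distance proportional to $\sqrt t$. Yet a sampler that has mixed must often carry the function across its median.
- In Section 4.2, we bound both mixing times from above. The main observation is that the variance lost in one step of lazy systematic scan controls the diameter of a polygon with $2n$ sides.

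Appendix A contains the complete proofs, which use no results from the works we cite.

## 2 Related Work

The theorem and the augmented state space on which we state it are due to He et al. [8]. The conductance bound that they rely on is proved with evolving sets [10, Theorem 17.10].

The closest later work treats a full sweep of non-lazy systematic scan as a product of orthogonal projections. Chlebicka, Łatuszyński, and Miasojedow [4], following Badea, Grivaux, and Müller [2], bound the norm of this product by applying Pythagoras and Cauchy–Schwarz along the sweep. Gaitonde and Mossel [6] obtain the sharp order in this way, with no holding probability. Similar accounting proves the detectability lemma [1]. Our Lemma 2 adapts this idea to a single step of the lazy chain.

In the other direction, Gaitonde and Mossel obtain a polynomial bound by finding sweeps inside random update sequences and applying a theorem of Chatterjee [3]. Kwon [9] compares the operator-norm gaps of the two scans linearly in both directions. He also notes that the bound for random scan follows from the quantum union bound [7, 14].

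Linear bounds are therefore to be expected, and our contribution is the proof. To derive the theorem of [8] from these gap comparisons, one would still have to extract a gap from the mixing time of a non-reversible chain, control the random number of sweeps that the lazy chain completes, and show that its position in the scan mixes. Our argument never forms the sweep operator, and it needs no separate treatment of these steps.

Our other tools are also classical. The forward and backward martingales in Lemma 1 come from Lyons and Zheng [11], and were used for reversible chains by Naor, Peres, Schramm, and Sheffield [13]. The resulting inequality (5) is a probabilistic form of the quantum union bound. Centering at a median is familiar from proofs of Cheeger's inequality. Tracking the variance lost per step of a non-reversible chain goes back to Mihail [12] and Fill [5].

## 3 Scans and Mixing Times

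Let $\pi$ be a distribution on $n$ variables with finite support $\Omega$, where $|\Omega|\ge2$. Then $\pi_{\min}=\min_{x\in\Omega}\pi(x)\le 1/2$. Means $\pi(f)$, variances, and norms of functions on $\Omega$ are taken with respect to $\pi$.

Let $P_i$ be the transition matrix that resamples variable $i$. It is reversible with respect to $\pi$, and $P_if$ is the conditional expectation of $f$ given the other variables. Thus $P_i$ is the orthogonal projection onto the functions that do not depend on variable $i$.

*Random scan* is the chain $R=\frac1n\sum_iP_i$.

For *lazy systematic scan* $S$, we number the variables in scan order and read indices modulo $n$. As in [8], a state is a pair $(x,i)\in\Psi=\Omega\times[n]$. With probability $1/2$ the chain stays put. Otherwise it resamples variable $i$ and advances the index to $i+1$. Each $P_i$ preserves $\pi$, so $\hat\pi(x,i)=\pi(x)/n$ is stationary.

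The *mixing time* $t_{\rm mix}(\cdot,\epsilon)$ is the first time at which a chain is within $\epsilon$ of its stationary distribution in total variation, from every starting state. We fix $0<\epsilon<1/2$, the range implicit in [8], and write

$$
t_R=t_{\rm mix}(R,\epsilon),\qquad t_S=t_{\rm mix}(S,\epsilon),\qquad L=\log\frac1{\epsilon\pi_{\min}}.
$$

Appendix B discusses these conventions and covers the other natural ways to measure $t_S$.

## 4 Relative Bounds on Mixing Times via Variance

**Theorem 1.** *For every target distribution and every scan permutation,*

$$
(1/2-\epsilon)\,t_R\le 4\,t_S\,L,\qquad\qquad (1/2-\epsilon)\,t_S\le 64n^2\,t_R\,L. \tag{1}
$$

*In particular, the bounds of He et al. [8, Theorem 1] hold:*

$$
(1/2-\epsilon)^2\,t_R\le 2\,t_S^2\,L,\qquad\qquad (1/2-\epsilon)^2\,t_S\le \frac{8n^2}{\big(\min_{x,i}P_i(x,x)\big)^2}\,t_R^2\,L. \tag{2}
$$

We compare both mixing times with one number, the spectral gap $\delta$ of random scan:

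$$
\mathcal E(f)=\langle f,(I-R)f\rangle=\frac1n\sum_{i=1}^n\|f-P_if\|^2,\qquad \delta=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}f}.
$$

Since $R$ is an average of orthogonal projections, its eigenvalues lie in $[0,1]$, and so $0\le\delta\le1$.

### 4.1 Lower Bounds

**Lemma 1.** *Both $t_R$ and $t_S$ are at least $(1/2-\epsilon)/(4\delta)$. If $\delta=0$, both are infinite.*

The proof starts the sampler in equilibrium and estimates $\mathbb E(f(X_t)-f(X_0))^2$ from both sides. The only property of the scan it uses is that variables are chosen independently of the configuration, each with probability at most $1/n$ at any given step.

### 4.2 Upper Bounds

From now on, suppose that $\delta>0$, and set $C=8n^2/\delta$. For $F:\Psi\to\mathbb R$ with mean zero under $\hat\pi$, let

$$
V(F)=\frac1n\sum_{i=1}^n\|F(\cdot,i)\|^2
$$

denote its variance.

**Lemma 2.** *If $F$ has mean zero under $\hat\pi$, then for every index $j$,*

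$$
\|F(\cdot,j)\|^2\le C\,\big(V(F)-V(SF)\big).
$$

The functions $F(\cdot,i)$ lie on a closed polygon that touches the range of every $P_i$. If a step of $S$ loses little variance, this polygon is small. Each $F(\cdot,j)$ is then close to all of the ranges, so it is nearly constant.

Iterating Lemma 2 gives the second of the following bounds. The first is standard.

**Lemma 3.** *We have $t_R\le L/\delta$ and $t_S\le16n^2L/\delta$.*

Theorem 1 follows by eliminating $\delta$ between Lemmas 1 and 3.

## 5 Conclusion

The mixing times of random scan and lazy systematic scan are both determined by $1/\delta$, up to factors involving only $n$, $\epsilon$, and $\log(1/\pi_{\min})$. Proving this directly avoids conductance. It also shows that the squares and the holding probability in the original bounds are not needed.

## References

[1] A. Anshu, I. Arad, and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Physical Review B*, 2016.

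[2] C. Badea, S. Grivaux, and V. Müller. The rate of convergence in the method of alternating projections. *Algebra i Analiz*, 2011.

[3] S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

[4] I. Chlebicka, K. Łatuszyński, and B. Miasojedow. Solidarity of Gibbs samplers: the spectral gap. *Annals of Applied Probability*, 2025. arXiv:2304.02109.

[5] J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability*, 1991.

[6] J. Gaitonde and E. Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

[7] J. Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 2015.

[8] B. He, C. De Sa, I. Mitliagkas, and C. Ré. Scan order in Gibbs sampling: Models in which it matters and bounds on how much. *NIPS*, 2016. arXiv:1606.03432.

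[9] Y. Kwon. Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

[10] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[11] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

[12] M. Mihail. Conductance and convergence of Markov chains: A combinatorial treatment of expanders. *FOCS*, 1989.

[13] A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 2006.

[14] R. O'Donnell and R. Venkateswaran. The quantum union bound made easy. arXiv:2103.07827.

[15] G. O. Roberts and J. S. Rosenthal. Surprising convergence properties of some simple Gibbs samplers under various scans. *International Journal of Statistics and Probability*, 2015.

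## A Proofs for Section 4

### Proof of Lemma 1

Take either sampler, and suppose that its mixing time $t$ is finite. Start it from its stationary distribution, and let $X_s\in\Omega$ be the configuration at time $s$. It suffices to show that every $f:\Omega\to\mathbb R$ satisfies

$$
(1/2-\epsilon)\operatorname{Var}f\ \le\ \mathbb E\big(f(X_t)-f(X_0)\big)^2\ \le\ 4t\,\mathcal E(f). \tag{3}
$$

**Lower Bound:** Let $m$ be a median of $f$ under $\pi$. Given $X_0$, the law of $X_t$ is within $\epsilon$ of $\pi$. So each of the events $f(X_t)\le m$ and $f(X_t)\ge m$ has conditional probability at least $1/2-\epsilon$. On one of these events, $|f(X_t)-f(X_0)|\ge|f(X_0)-m|$. The left inequality follows because $\mathbb E(f(X_0)-m)^2\ge\operatorname{Var}f$.

**Upper Bound:** Condition on the list $i_1,\dots,i_k$ of variables resampled up to time $t$, which is independent of $X_0$. Let $Y_0=X_0,Y_1,\dots,Y_k=X_t$ be the successive configurations, and put $h_s=f-P_{i_s}f$. Resampling variable $i_s$ does not change the value of $P_{i_s}f$, so

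$$
f(Y_k)-f(Y_0)=\sum_{s=1}^k h_s(Y_s)-\sum_{s=1}^k h_s(Y_{s-1}). \tag{4}
$$

The terms of the first sum are orthogonal, because

$$
\mathbb E[h_s(Y_s)\mid Y_0,\dots,Y_{s-1}]=(P_{i_s}h_s)(Y_{s-1})=0.
$$

Each $Y_s$ has law $\pi$, so this sum has second moment $\sum_s\|h_s\|^2$. Since each $P_i$ is reversible, $Y_k,\dots,Y_0$ is a Gibbs run from $\pi$ with updates $i_k,\dots,i_1$. The same argument therefore applies to the second sum. Using $(a-b)^2\le2a^2+2b^2$ in (4), we get

$$
\mathbb E\big(f(Y_k)-f(Y_0)\big)^2\le4\sum_{s=1}^k\|f-P_{i_s}f\|^2. \tag{5}
$$

In expectation, each variable appears in the list at most $t/n$ times. Averaging (5) over the list gives the right inequality in (3). ∎

### Proof of Lemma 2

Write $f_i=F(\cdot,i)$ and $g_i=P_if_{i+1}$, so that $(SF)(\cdot,i)=(f_i+g_i)/2$. Consider the closed polygon

$$
f_1,\ g_1,\ f_2,\ g_2,\ \dots,\ f_n,\ g_n,\ f_1
$$

in $L^2(\pi)$, and let $D$ be the sum of the squared lengths of its $2n$ sides.

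By Pythagoras, $\|g_i\|^2=\|f_{i+1}\|^2-\|g_i-f_{i+1}\|^2$. The parallelogram law then gives

$$
\Big\|\frac{f_i+g_i}2\Big\|^2=\frac{\|f_i\|^2+\|f_{i+1}\|^2}2-\frac{\|f_i-g_i\|^2}4-\frac{\|g_i-f_{i+1}\|^2}2 .
$$

Averaging over $i$ shows that $D\le4n\,(V(F)-V(SF))$.

Any two vertices are joined by at most $n$ sides, so by Cauchy–Schwarz their squared distance is at most $nD$. We use this twice. First, $g_i$ lies in the range of $P_i$, and $P_if_j$ is the point of that range closest to $f_j$. Hence

$$
\delta\operatorname{Var}f_j\le\mathcal E(f_j)\le\frac1n\sum_i\|f_j-g_i\|^2\le nD.
$$

Second, $\sum_i\pi(f_i)=0$, so

$$
\pi(f_j)^2=\Big(\frac1n\sum_i\pi(f_j-f_i)\Big)^2\le nD.
$$

Therefore

$$
\|f_j\|^2=\operatorname{Var}f_j+\pi(f_j)^2\le \frac{2nD}{\delta}\le C\,\big(V(F)-V(SF)\big).\qquad∎
$$

### Proof of Lemma 3

**Upper Bound for Random Scan:** For $A\subseteq\Omega$, let $f=\mathbf 1_A-\pi(A)$, so that $\|f\|\le1/2$. On functions of mean zero, $R$ is self-adjoint with eigenvalues in $[0,1-\delta]$. At $t=\lfloor L/\delta\rfloor$ we have $\delta t\ge L-1$. Since $\pi_{\min}\le 1/2$,

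$$
|R^t(x,A)-\pi(A)|\le\frac{\|R^tf\|}{\sqrt{\pi_{\min}}}\le\frac{e^{1-L}}{2\sqrt{\pi_{\min}}}=\frac{e\sqrt{\pi_{\min}}}{2}\,\epsilon\le\epsilon .
$$

**Upper Bound for Systematic Scan:** For $A\subseteq\Psi$, let $F=\mathbf 1_A-\hat\pi(A)$, $v_t=V(S^tF)$, and $\theta=\epsilon^2\pi_{\min}$. Each $S^tF$ has mean zero, so averaging Lemma 2 over $j$ gives $v_{t+1}\le(1-1/C)\,v_t$. Since $v_0\le1/4$, we have $v_k\le\theta$ at $k=\lceil C\log\frac1{4\theta}\rceil$.

The next $\lceil C\rceil$ decrements $v_t-v_{t+1}$ sum to at most $\theta$, so one of them is at most $\theta/C$. At that time $t$, Lemma 2 gives, for every state $(x,j)$,

$$
\pi_{\min}\,\big|S^t((x,j),A)-\hat\pi(A)\big|^2\le\|(S^tF)(\cdot,j)\|^2\le\theta .
$$

Thus $\max|S^tF|\le\epsilon$. This remains true at all later times, because $S$ is a stochastic matrix. Finally, $C\ge8$ implies $C(\log4-1)\ge1$, so for every $A$,

$$
t\le C\log\frac1{4\theta}+C+1\le C\log\frac1\theta\le2CL=\frac{16n^2L}{\delta}.\qquad∎
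$$

### Proof of Theorem 1

If $\delta=0$, both mixing times are infinite and there is nothing to prove. Otherwise, Lemma 1 gives $(1/2-\epsilon)/\delta\le4\min(t_R,t_S)$. Substituting this into Lemma 3 gives (1).

Since $\delta>0$, we have $P_i(x,y)>0$ for some $i$ and some $x\ne y$. Rows $x$ and $y$ of $P_i$ are then equal, so $P_i(x,x)+P_i(y,y)\le1$. Hence $\min_{x,i}P_i(x,x)\le1/2$, and the coefficient on the right of the second bound in (2) is at least $32n^2$. Also, $t_R$ and $t_S$ are positive integers, so each is at most its square. Multiplying (1) by $1/2-\epsilon\le1/2$ now gives (2). ∎

## B Other Conventions for the Mixing Time

This appendix is not needed for the proof above.

**Ignoring the Index.** One may define $t_S$ by asking only that the configuration be within $\epsilon$ of $\pi$. This can only decrease $t_S$, so Lemma 3 still holds. The proof of Lemma 1 uses only the law of the configuration. Theorem 1 is therefore unchanged.

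**Fixing the First Variable.** One may also require the scan to start at index $1$. Lemma 3 again holds, and so do the upper bounds on $t_S$ in (1) and (2).

For the bounds on $t_R$, assume that no variable is constant on $\Omega$. Then $t=t_S\ge n$, since a variable that is never resampled can be started at a value of marginal probability at most $1/2$. Each variable occurs in (5) at most $\lceil t/n\rceil\le(2t-1)/n$ times, so

$$
(1/2-\epsilon)\,t_R\le4(2t_S-1)\,L .
$$

As $2t_S-1\le t_S^2$, the first bound in (2) follows with the same constant. This argument does not use laziness, so it also bounds $t_R$ in terms of the mixing time of ordinary systematic scan, counted in single updates.

The assumption on the variables cannot be dropped under this convention. If variable $1$ is a fair bit and all others are constant, then at $\epsilon=1/4$ the configuration mixes in one step of $S$, while $t_R$ grows linearly in $n$.

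**The Range of $\epsilon$.** The proof in [8] squares a lower bound proportional to $1/2-\epsilon$, so it presupposes $\epsilon\le1/2$. At $\epsilon=1/2$ the bounds (2) are vacuous, and for larger $\epsilon$ they can fail. For example, two independent fair bits with $\epsilon=3/4$ have $t_R=0<t_S$.
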